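# Technical Report: A Sharp Relative-Risk Threshold for Connected Subgraph Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected subgraph detection maximizes a scan statistic over the connected sets of at most $k$ nodes. Zhou and Chen applied their projection algorithms to Kulldorff's statistic and the expectation-based Poisson statistic, and noted that both lie outside their theory. We ask how elevated a cluster must be before an efficient algorithm can compete with its score. The answer is a relative risk of $\ln\ln k$, with leading constant exactly one. Above $(1+\delta)\ln\ln k$, a deterministic polynomial-time algorithm has ratio $O(\log\log\log k)$ on every graph and never exceeds $k$ nodes. Below $(1-\delta)\ln\ln k$, ratio $k^{1-\delta}$ is impossible unless NP has quasi-polynomial algorithms. Without a size bound, we determine the optimal ratio asymptotically as a function of the risk. The elevated mean statistic has the same threshold. Our main tool is a head approximation for signed weights. The method also shows that the approximation threshold of unrooted budgeted node-weighted Steiner tree is $(1\pm o(1))\ln\ln n$.

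## I. Introduction

Disease outbreaks, crime hot spots and contamination events appear as connected parts of a network where counts exceed their baselines. For a graph $\mathbb G=(\mathbb V,\mathbb E)$ on $n$ nodes and a scan statistic $F$, the detection problem is

$$\max_{S\in\mathbb M(\mathbb G,k)}F(S),\qquad \mathbb M(\mathbb G,k)=\{S\subseteq\mathbb V:\ |S|\le k,\ S\text{ connected}\}.$$

Two families of polynomial-time methods are closest to this report. 1) **Projection based.** Graph-IHT and Graph-GHTP [1] combine gradient steps with the head and tail approximations of [2]. Their analysis requires weak restricted strong convexity. The two Poisson statistics violate this condition, and [1] leaves such objectives to future work. 2) **Steiner tree based.** Counts can be treated as prizes and baselines as node costs. The Lagrangian $O(\log n)$-approximation of [3] then gives a guarantee for clusters whose counts exceed their baselines by a factor of order $\log n$, with no control of their size.

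There are two obstacles to doing better. **First**, the linearizations of a scan statistic have weights of both signs, whereas the head approximation sees only squared weights. **Second**, the maximum signed weight of a connected set is inapproximable in general [4]. A guarantee must therefore depend on how far the positive weight of a cluster exceeds its negative weight. We determine this dependence.

- **A head approximation for signed weights.** If a connected $k$-set has $(1+\delta)\ln\ln k$ times more positive than negative weight, we recover a constant fraction of its weight using at most $k$ nodes (Theorem III.4). The constant $1$ is optimal.
- **A sharp threshold for all three statistics of [1].** Their approximability changes abruptly at risk $\ln\ln k$ (Theorems IV.1, IV.2 and V.1). For the Poisson statistics we also find the optimal ratio above the threshold. For example, when $k=n$ and the risk is $(\ln\ln k)^p$ with $p>1$, it is $p/(p-1)+o(1)$.
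- **The exact constant under a baseline budget.** For unrooted budgeted node-weighted Steiner tree, the best published bounds we know are $O(\log n)$ [4] and $\Omega(\log\log n)$ [5]. We obtain $(1\pm o(1))\ln\ln k$ while respecting both the budget and the size bound (Theorems IV.3 and V.1).

Section II states the problem. Section III presents the algorithms and their analysis, and Section IV applies them. Section V proves the lower bounds. Sections VI and VII discuss related work and remaining questions.

## II. Problem Formulation

Write $a(S)=\sum_{v\in S}a_v$ and $\lambda=\ln\ln k$. Let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$. Inputs are rational, and $\delta,\epsilon\in(0,1/2)$ are fixed rationals. "Large $k$" means larger than a constant depending on $\delta$. The empty set is feasible and has score zero.

### A. Scan statistics and relative risk

Given counts $c_v\ge0$ and baselines $b_v>0$, the *risk* of $S$ is $q(S)=c(S)/b(S)$. We use the usual one-sided Poisson statistics, which vanish when $q(S)\le1$. Let $\psi(q)=\ln q-1+1/q$, which is increasing for $q\ge1$. The expectation-based Poisson statistic is

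$$F_{\rm EBP}(S)=\max_{t\ge1}\{c(S)\ln t-(t-1)b(S)\}.\tag{1}$$

It equals $c(S)\psi(q(S))$ when $q(S)\ge 1$.

For Kulldorff's statistic [6], the baselines are scaled so that $b(\mathbb V)=c(\mathbb V)=\Sigma$. When $q(S)>1$,

$$F_{\rm K}(S)=c(S)\ln q(S)+(\Sigma-c(S))\ln\frac{\Sigma-c(S)}{\Sigma-b(S)}.$$

For such $S$, the inequalities $1-1/u\le\ln u\le u-1$ give

$$F_{\rm EBP}(S)\le F_{\rm K}(S)\le\min\Big\{c(S)\ln q(S),\ F_{\rm EBP}(S)+\frac{(c(S)-b(S))^2}{\Sigma-b(S)}\Big\}.\tag{2}$$

The elevated mean statistic is $F_{\rm EMS}(S)=c(S)/\sqrt{|S|}$, for signed observations $c=c^+-c^-$. Here $S$ has risk at least $q$ if $c^+(S)\ge q\,c^-(S)$.

### B. Problem statement

**Definition II.1.** An algorithm has *ratio $R$ at risk $q$* if it returns $\hat S\in\mathbb M(\mathbb G,k)$ such that $F(\hat S)\ge F(S)/R$ for every $S\in\mathbb M(\mathbb G,k)$ of risk at least $q$.

We seek the best ratio achievable in polynomial time at each risk. The answer involves

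$$R_\theta(q)=\frac{\ln q}{\psi(q/\theta)},\qquad q>\theta\ge1.$$

This function decreases in $q$, because $u\mapsto\psi(e^u)$ is increasing and convex for $u\ge0$ and vanishes at $0$.

## III. Algorithms

### A. Algorithm Graph-Round

The input consists of prizes $a\ge0$, costs $b\ge0$, a root $\rho$, an integer $k\ge3$, a price $\sigma\ge0$ per node, and a cap $B\ge0$ with $b_v\le B$ for all $v\ne\rho$. We assume $\sigma+B>0$. The *length* of $v$ is $\ell_v=b_v+\sigma$. Set

$$K=\lceil10/\epsilon\rceil,\quad J=1+\lceil\log_2k\rceil,\quad \Gamma=\Big\lceil\tfrac K{K-1}\ln\tfrac J\epsilon\Big\rceil,\quad r_0=\sigma+B/k,$$

$$D_0=3K(2+\lceil\ln 2K\rceil),\qquad \alpha_0=D_0+\tfrac{2K+6}{2K-1}\,\Gamma .$$

The **first step** maximizes $(1-\epsilon)\sum_va_vx_v-\alpha_0\sum_{v\ne\rho}b_vx_v$ over $x\in[0,1]^{\mathbb V}$, subject to

$$x_\rho=1,\qquad x(\mathbb V)\le k,\qquad x(\partial A)\ge x_v\quad(v\in A\subseteq\mathbb V-\rho).\tag{3}$$

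Minimum vertex cuts separate these constraints. The indicator of any $S\in\mathbb M(\mathbb G,k)$ containing $\rho$ is feasible.

The **second step** grows clusters as a clock $r$ advances from $r_0$. An expensive node could be charged by small clusters at every scale, so we lock it until the clock is comparable to its length. A cluster surrounded by locked nodes exchanges its balance for a ticket, which one of those nodes may later redeem.

*Locks.* The root is always locked. A node $v\ne\rho$ with $\ell_v\ge2Kr_0$ is locked until its *release date* $\tau_v$, the largest number $2^jr_0\le\ell_v/K$ with $j$ an integer. Other nodes are never locked. Since $\ell_v\le kr_0$, there are at most $J-1$ distinct release dates.

*Clusters.* Clusters are disjoint, pairwise nonadjacent connected sets. Nodes in no cluster are *free*. A cluster $A$ has:

- a *level* $y_A=\max_{v\in A}x_v$, a *balance* $w_A\ge0$ and an *age* $r_A\le r$;
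- a *credit* $p_A(u)\ge0$ for each $u\in\partial A$;
- a collection of *tickets* $(w,y,L)$, each with an amount $w$, a level $0<y\le y_A$ and a list $L\subseteq\partial A$ of locked nodes.

A cluster is *active* if $w_A>0$. Active clusters always have age $r$.

*Initialization.* For each $v$ with $x_v>0$ and $a_v>2r_0$, attach a leaf $v'$ with length $0$, prize $\hat a_{v'}=a_v$ and $x_{v'}=x_v$. Original nodes have $\hat a_v=0$. The initial clusters are the sets $\{v'\}$, with balance $a_v-2r_0$, age $r_0$, zero credit and no tickets.

*Merging.* To *merge at* a free node $u$, unite $u$ with all adjacent clusters. Add their balances, pool their tickets and take the largest age. Each boundary node keeps the largest of its former credits, or zero if it had none.

The algorithm is guided by the potential $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_1=\sum_Ay_Aw_A,\qquad \Phi_2=\sum_{\text{tickets }(w,y,L)}yw\Big[1-\prod_{v\in L}\big(1-\Gamma x_v/y\big)_+\Big].$$

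**Algorithm 1 (Graph-Round, second step).** Apply the first applicable rule, and repeat until no cluster is active and only $\rho$ is locked.

1. **Release.** If a locked node $v$ has $\tau_v=r$, unlock it. Let $W$ be the total amount of the tickets listing $v$. Take whichever option gives the larger $\Phi$:
   - (a) Delete $v$ from all lists.
   - (b) Destroy the tickets listing $v$. If $W>\ell_v+3r$, also merge at $v$, set the new age to $r$, and add $W-\ell_v-3r$ to the new balance.
2. **Buy.** Merge at a free unlocked node $u$ if its adjacent clusters $A_1,\dots,A_j$, with $j\ge1$, satisfy
$$\sum_i\big(p_{A_i}(u)+r_{A_i}\big)-\max_ir_{A_i}\ge\ell_u.\tag{4}$$
3. **Retire.** If $A$ is active and the set $L$ of locked nodes in $\partial A$ has $x(L)\ge(1-1/K)y_A$, give $A$ the ticket $(w_A,y_A,L)$ and set $w_A=0$.
4. **Grow.** Advance $r$ until another rule applies or a balance reaches zero. In each active cluster, the age and all credits rise at rate $1$ and the balance falls at rate $3$.

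The **last step** extracts a connected set containing $\rho$, using Lemma III.2 below.

### B. Algorithm Signed-Head

**Algorithm 2 (Signed-Head).** The input is $\mathbb G$, $k$ and $a,b\ge0$. Put $\epsilon=\delta/8$.

1. For each root $\rho$, set $B=b_\rho$ and delete the nodes of cost greater than $B$.
2. For each power of two $\sigma$ in the polynomial range given in Section III-D, run Graph-Round.
3. Cut a spanning tree of each output into pieces of at most $k$ nodes, using Lemma III.5.
4. Among all pieces and the empty set, return the one maximizing $a-b$.

### C. Theoretical Analysis of Graph-Round

**Theorem III.1.** There is a constant $D=D(\epsilon)\ge1$ such that, with $\alpha=(1+\epsilon)\lambda+D$, Graph-Round returns in polynomial time a connected set $T\ni\rho$ satisfying

$$a(T)-\ell(T-\rho)\ \ge\ (1-\epsilon)a(S)-\alpha\,b(S-\rho)-D\sigma k-2B\tag{5}$$

for every $S\in\mathbb M(\mathbb G,k)$ containing $\rho$.

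The factor $\lambda$ multiplies the costs but not the price $\sigma$. This is what later preserves the size bound. The proof rests on two lemmas: the first shows that balances and tickets are backed by actual subgraphs, and the second bounds the loss of potential.

For a set $Z$ of locked nodes, let $t_A(Z)$ be the total amount of the tickets of $A$ whose lists meet $Z$. Put $h_A(\emptyset)=0$ and, for nonempty $U\subseteq\partial A$,

$$h_A(U)=w_A+(3-|U|)r_A+p_A(U).$$

**Lemma III.2.** At all times, for every cluster $A$, every $U\subseteq\partial A$ and every set $Z$ of locked nodes, there is $X=X_A(U,Z)\subseteq A$ such that:

- (i) $\hat a(X)-\ell(X)\ge h_A(U)+t_A(Z)$;
- (ii) if $U\ne\emptyset$, one component of $X$ is adjacent to every node of $U$;
- (iii) every other component (every component, if $U=\emptyset$) is adjacent to a node of $Z$.

*Proof.* We use induction over the steps. Initially take $X=A$ if $U\neq\emptyset$, and $X=\emptyset$ otherwise.

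Growth changes $h_A(U)$ at rate $-3+(3-|U|)+|U|=0$ for active $A$ and nonempty $U$. Destroying tickets or shortening lists only weakens the claim.

Suppose that $A$ retires with list $L$. If $U\ne\emptyset$ or $L\cap Z=\emptyset$, the right side of (i) does not increase. Otherwise choose $z\in L\cap Z$ and use the old set $X_A(\{z\},Z)$. This suffices because the old value of $h_A(\{z\})$ is at least the amount of the new ticket.

Now suppose that $A$ arises by merging $A_1,\dots,A_j$ at $u$. Index their data by $i$. If $U=\emptyset$, take $\bigcup_iX_i(\emptyset,Z)$.

Otherwise partition $U$ into $U_0,\dots,U_j$. The nodes of $U_0$ are adjacent to no $A_i$. Every other node is assigned to an adjacent $A_i$ with the largest credit for it. Put $Z'=Z+u$ for a release and $Z'=Z$ for a purchase, and consider

$$X=\{u\}\cup\bigcup_{i\ge1}X_i(U_i+u,Z').$$

Components adjacent to $u$ join the component of $u$, so (ii) and (iii) hold. Moreover,

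$$\hat a(X)-\ell(X)\ge\sum_{i\ge1}\big[w_i+(2-|U_i|)r_i+p_i(u)+t_i(Z')\big]+p_A(U)-\ell_u.\tag{6}$$

For a release, $\sum_it_i(Z')=W+t_A(Z)$ and $\sum_i(2-|U_i|)r_i\ge-|U|r$. Hence (6) gives (i).

For a purchase, (4) shows that the right side of (6) is at least

$$w_A+p_A(U)+t_A(Z)+r_A+\sum_{i\ge1}(1-|U_i|)r_i.$$

Let $g\ge1$ count the indices $i\ge1$ with $U_i\ne\emptyset$ or $r_i=r_A$. Each such index contributes at least $(1-|U_i|)r_A$ to the last sum, and the others contribute at least zero. The sum is therefore at least $(g+|U_0|-|U|)r_A$. This proves (i) when $g+|U_0|\ge2$.

In the remaining case there is a unique oldest cluster, say $A_1$, and $U=U_1$. The other clusters have age less than $r$, so their balances are zero. Thus $h_A(U)=h_1(U)$, and we take $X_1(U,Z)\cup\bigcup_{i>1}X_i(\emptyset,Z)$ instead. ∎

**Lemma III.3.** The initial and final potentials satisfy

$$\Phi_{\rm end}\ge(1-\epsilon)\Phi_{\rm start}-\alpha_0\sum_{v\ne\rho}b_vx_v-D_0\sigma k.$$

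*Proof.* We bound the losses from growth, releases and retirements in turn.

*Growth.* Every cluster satisfies $x(\partial A)\ge y_A$. This is immediate for a single leaf, and otherwise follows from (3) applied to the original nodes of $A$. During growth Rule 3 does not apply, so the unlocked boundary of an active cluster has $x$-weight at least $y_A/K$.

While $u$ is free and unlocked, let $n_u(r)$ count its adjacent active clusters. At other times put $n_u(r)=0$. Then $\Phi_1$ falls at rate at most $3K\sum_ux_un_u(r)$. We claim that

$$\int n_u(r)\,dr\le(2+\ln2K)\,\ell_u.\tag{7}$$

The node $u$ is unlocked only when $r>\ell_u/(2K)$. Since (4) fails during growth, $n_u(r)\le1+\ell_u/r$. The times $r\le\ell_u$ thus contribute at most $(1+\ln2K)\ell_u$.

During growth at later times, the failure of (4) leaves at most one adjacent cluster of age at least $\ell_u$. Merging decreases neither ages nor credits. Hence this cluster's credit for $u$ is at least the integral of $n_u$ since time $\ell_u$. That credit stays below $\ell_u$ during growth, which proves (7). The total growth loss is at most $D_0\sum_{u\ne\rho}\ell_ux_u$.

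*Releases.* If no ticket lists $v$, its release changes nothing in $\Phi$. Otherwise let $Y$ be the largest level of such a ticket. Average the two options, giving option (b) weight $\pi=\min(1,\Gamma x_v/Y)$.

Option (b) raises $\Phi_1$ by at least $Y(W-\ell_v-3r)$. We attribute $Yw$ of this gain to each ticket $(w,y,L)$ listing $v$. For such a ticket put

$$\omega=\prod_{u\in L-v}(1-\Gamma x_u/y)_+.$$

Its contribution before the release is $wy(1-\omega)+w\omega\min(y,\Gamma x_v)$. Its average contribution afterwards is

$$(1-\pi)wy(1-\omega)+\pi wY\ \ge\ wy(1-\omega)+w\omega\,\pi Y.$$

This is no smaller, since $\pi Y=\min(Y,\Gamma x_v)$. So the better option loses at most

$$\pi Y(\ell_v+3r)\le\Gamma(1+3/K)\ell_vx_v\le\tfrac{2K+6}{2K-1}\,\Gamma\,b_vx_v.$$

The last inequality uses $\sigma\le r_0\le\ell_v/(2K)$.

*Retirements.* Cut the run after the last release of each date. This gives at most $J$ periods, and in each period all releases come at the end.

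Put $\beta=1-\epsilon/J$. A new ticket contributes at least $(1-e^{-(1-1/K)\Gamma})y_Aw_A\ge\beta y_Aw_A$. So retirements do not decrease $\beta\Phi_1+\Phi_2$, and neither do purchases. This quantity lies between $\beta\Phi$ and $\Phi$. Each period therefore ends with at least $\beta$ times its initial potential, less its growth and release losses. The lemma follows from $\beta^J\ge1-\epsilon$ and $x(\mathbb V)\le k$. ∎

*Proof of Theorem III.1.* At the end all balances vanish and all lists are subsets of $\{\rho\}$. Hence $\Phi_{\rm end}\le\sum_At_A(\{\rho\})$.

By Lemma III.2, the set $\{\rho\}\cup\bigcup_AX_A(\emptyset,\{\rho\})$ is connected. It contains $v$ whenever it contains $v'$. Deleting the added leaves gives a connected set $T$ with $a(T)-\ell(T-\rho)\ge\Phi_{\rm end}$.

Initially, $\Phi_{\rm start}\ge\sum_va_vx_v-2\sigma k-2B$. Also $\frac K{K-1}\cdot\frac{2K+6}{2K-1}\le1+\frac{10}K$, so $\alpha_0\le(1+\epsilon)\lambda+O_\epsilon(1)$. Lemma III.3 and the optimality of $x$ now give (5).

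There are at most $n$ releases and $n$ purchases. Only a release can increase the number of active clusters, and only by one, so there are $O(n)$ steps. Each growth step multiplies the common denominator of the ages, credits and balances by $O(n)$ at most. Finally, the proof of Lemma III.2 constructs $T$ in one backward pass through the steps. The running time is polynomial. ∎

### D. Theoretical Analysis of Signed-Head

**Theorem III.4.** There is $\kappa_\delta>0$ such that, for large $k$, Signed-Head returns in polynomial time a set $\hat S\in\mathbb M(\mathbb G,k)$ with

$$a(\hat S)-b(\hat S)\ge\kappa_\delta\,a(S)$$

for every $S\in\mathbb M(\mathbb G,k)$ satisfying $a(S)\ge(1+\delta)\lambda\,b(S)$.

We use a standard way of cutting trees. The *top* of a subtree is its node nearest the root, and its other nodes are *inner*.

**Lemma III.5.** Let $T$ be a tree with root $\rho$ and node lengths $\ell\ge0$, and let $P>0$. One can cover $T$ by at most $1+2\ell(T-\rho)/P$ subtrees, each of inner length at most $P$, such that no node is inner in two of them.

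*Proof.* While $\ell(T-\rho)>P$, take a deepest node $v$ whose proper descendants have total length greater than $P$. If the full subtree at some child of $v$ has length at least $P/2$, output it and delete it. Otherwise collect full child subtrees of total length in $[P/2,P]$, output them with top $v$, and delete them while keeping $v$. Each step deletes length at least $P/2$. Output the remainder last. ∎

*Proof of Theorem III.4.* Assume $a(S)>0$. Consider the run in which $\rho$ is a costliest node of $S$ and

$$\delta a(S)/32\le D\sigma k\le\delta a(S)/16.$$

Since $a(S)$ lies between the smallest positive prize and $a(\mathbb V)$, polynomially many powers of two suffice for $\sigma$.

For large $k$ we have $\alpha\le(1+\delta/4)\lambda$, so $(1-\epsilon)a(S)-\alpha b(S)\ge\delta a(S)/4$. We also have $2B\le2a(S)/\lambda\le\delta a(S)/16$. By (5),

$$a(T)-b(T-\rho)\ge\delta a(S)/8+\sigma|T-\rho|\ge\sigma(k+|T-\rho|).$$

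Apply Lemma III.5 with unit lengths and $P=k-1$. This gives $m\le3(k+|T-\rho|)/k$ pieces, all in $\mathbb M(\mathbb G,k)$. Each top costs at most $B$, so the values $a-b$ of the pieces sum to at least $m\sigma k/3-mB$. The best piece has value at least

$$\frac{\delta a(S)}{96D}-\frac{a(S)}\lambda\ge\frac{\delta a(S)}{100D}$$

for large $k$. ∎

## IV. Applications on Graph Scan Statistics

Each algorithm in this section tries polynomially many parameter values and returns its best candidate.

**Theorem IV.1.** Let $F$ be $F_{\rm EBP}$ or $F_{\rm K}$, let $k$ be large, and put $\theta=(1+\delta)\lambda$. A deterministic polynomial-time algorithm has ratio $O_\delta(R_\theta(q))$ at every risk $q>\theta$. When $k=n$, it has ratio $(1+\delta)R_\theta(q)$.

*Proof.* Fix a feasible $S$ of risk at least $q$, and put $t=q(S)/\theta$. Then $1<t\le\max_vc_v/b_v$. By (2) and the monotonicity of $R_\theta$, a set with $F_{\rm EBP}\ge\kappa\,c(S)\psi(t)$ gives ratio $R_\theta(q)/\kappa$.

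Take a power $z$ of $1+\delta/2$ with $t\le z\le(1+\delta/2)t$. Then $c(S)\ge(1+\delta/4)\lambda\,z\,b(S)$. Theorem III.4, with prizes $c$ and costs $zb$, gives

$$c(\hat S)-zb(\hat S)\ge\kappa_{\delta/4}\,c(S).$$

Thus $q(\hat S)\ge t$ and $c(\hat S)\ge\kappa_{\delta/4}c(S)$. This proves the first claim.

For $k=n$, let $\epsilon=\delta/8$ and $\mu=\ln t/(t-1)\in[1/t,1]$. Take a power $\mu'$ of $1-\epsilon$ in $[(1-\epsilon)\mu,\mu]$. Let $\rho$ be a costliest node of $S$, and delete all costlier nodes. Apply Theorem III.1 with prizes $\mu'c$, $\sigma=0$ and $B=b_\rho$. For large $k$,

$$\mu c(T)-b(T)\ge(1-\epsilon)^2\mu c(S)-(\alpha+3)b(S)\ge(1-\epsilon)^2\big(\mu c(S)-\theta b(S)\big).$$

Multiplying by $t-1$ and using (1) gives $F_{\rm EBP}(T)\ge(1-\epsilon)^2c(S)\psi(t)$. Finally $(1-\epsilon)^{-2}<1+\delta$, which leaves room to compare scores at finite precision. ∎

In particular, the ratio is $O_\delta(\log\log\log k)$ at risk $(1+2\delta)\lambda$, and $O_\delta(1)$ at risk $\lambda^{1+\delta}$.

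**Theorem IV.2.** For large $k$, $F_{\rm EMS}$ admits ratio $O_\delta(1)$ at risk $(1+\delta)\lambda$ in deterministic polynomial time.

*Proof.* Let Theorem III.4 hold for $k\ge k_0$. Apply it to $a=c^+$ and $b=c^-$, with size bound $\max(|S|,k_0)\le k$. The output has score at least $\kappa_\delta F_{\rm EMS}(S)/\sqrt{k_0}$. ∎

Scans often cap the total baseline of a cluster. The corresponding head problem is the *budgeted problem*: maximize $a(S)$ over $S\in\mathbb M(\mathbb G,k)$ with $b(S)\le B_0$, where $a,b\ge0$. For $k=n$ it is unrooted budgeted node-weighted Steiner tree.

**Theorem IV.3.** For large $k$, the budgeted problem has a deterministic polynomial-time $(1+\delta)\lambda$-approximation that violates neither constraint.

*Proof.* Let $S$ be optimal with $a(S)>0$, and let $\epsilon$ be small in terms of $\delta$. Guess a costliest node $v^*$ of $S$ and delete all costlier nodes. Put

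$$b'=b/(B_0-b_{v^*}),\qquad\sigma=1/(k-1),\qquad\ell=b'+\sigma.$$

Here $0/0=0$, and a positive number divided by zero is infinite. A connected set is feasible whenever its nodes, with one exception, have total length at most $1$.

We first localize the optimum. Root a spanning tree of $S$ at $v^*$, so that $\ell(S-v^*)\le2$. Lemma III.5 with $P=\epsilon^2$ gives $m\le1+4/\epsilon^2$ pieces $S_i$ with tops $\rho_i$, and $\sum_ib'(S_i-\rho_i)\le1$.

Let $D'=2D+3$. Guess $\mu$ with

$$\alpha+mD'\le(1-\epsilon)\mu\,a(S)\le(1+\epsilon)(\alpha+mD').$$

By averaging, some piece satisfies $(1-\epsilon)\mu a(S_i)\ge\alpha b'(S_i-\rho_i)+D'$. Guess $\rho=\rho_i$. Keep only the nodes reachable from $\rho$ by a path of length at most $\epsilon^2$, not counting $\rho$. All of $S_i$ is kept. Theorem III.1, with prizes $\mu a$, costs $b'$ and $B=1$, gives a set $T$ with

$$\mu\,a(T)\ge1+\Lambda,\qquad\text{where }\Lambda=\ell(T-\rho).$$

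Cut a spanning tree of $T$ using $P=\epsilon$, and join each top to $\rho$ by a shortest path. Not counting $\rho$, each resulting set has length at most $2\epsilon$, and the lengths sum to at most $(1+2\epsilon)\Lambda+\epsilon^2$.

Pack these sets in order into bins of capacity $1$. All bins but the last are filled beyond $1-2\epsilon$, so there are at most $\frac{1+2\epsilon}{1-2\epsilon}(1+\Lambda)$ bins. The union of each bin is feasible. One of them has prize at least

$$\frac{1-2\epsilon}{(1+2\epsilon)\mu}\ge\frac{a(S)}{(1+O(\epsilon))\lambda+O_\epsilon(1)}.\qquad∎$$

## V. Matching Lower Bounds

Throughout this section we assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$.

**Theorem V.1.** Even for $k=n$, no polynomial-time algorithm achieves any of the following for all large $k$:

1. for $F_{\rm EBP}$ or $F_{\rm K}$, ratio $k^{1-\delta}$ at risk $(1-\delta)\lambda$;
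2. for $F_{\rm EBP}$ or $F_{\rm K}$, ratio $(1-\delta)R_{(1-\delta)\lambda}(q)$ at risk $q$, where $q=q(k)\in[\lambda,k]$ is any given polynomial-time computable function;
3. for $F_{\rm EMS}$, ratio $k^{1/2-\delta}$ at risk $(1-\delta)\lambda$;
4. the guarantee of Theorem III.4 with threshold $(1-\delta)\lambda$, even with $k^{\delta-1}$ in place of $\kappa_\delta$;
5. ratio $(1-\delta)\lambda$ for the budgeted problem.

All five parts come from one lemma. Fix a rational $\xi\in(0,1/10)$. Call $(\mathbb G,a,b)$ *planted* if $b_v\ge1/n$ for all $v$ and some connected $S^*$ satisfies

$$a(S^*)=a(\mathbb V)\ge n^{1-\xi},\qquad a(S^*)\ge(1-6\xi)\ln\ln n\cdot b(S^*).$$

Call a connected set $S$ *winning* if $a(S)>\max\{b(S),n^\xi\}$.

**Lemma V.2.** No polynomial-time algorithm finds a winning set in every large planted instance.

*Proof.* We use the theorem of Dinur and Steurer [7]: for every fixed $\gamma>0$, it is NP-hard to approximate Set Cover within $(1-\gamma)\ln s$, where $s$ is the instance size.

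Take an instance of large size $s$ and guess its optimum $m$. Put

$$d=\lceil(\ln s)^{2/\xi}\rceil,\quad\eta=d^{\xi-1},\quad t_0=(1-2\xi)\ln d,\quad g_0=\lfloor(1-4\xi)d\ln d\rfloor.$$

Let $[N]$ be the currently uncovered elements. Call a family *good* if it has at most $t_0m$ sets and covers at least $(1-\eta)N$ of these elements. Repeatedly choosing good families gives a cover with at most

$$t_0m\Big(1+\frac{\ln s}{(1-\xi)\ln d}\Big)\le(1-\xi/2)\,m\ln s$$

sets. It therefore suffices to obtain a good family from a winning set in a planted instance of quasi-polynomial size.

*Construction.* A gadget has an element node, of cost $s^{-2d}$, for each string $u\in[N]^i$ with $0\le i\le d$. For $i<d$ and each set $E$, it has a set node $(u,E)$ of cost $N^{-i}/m$. This node is adjacent to $u$ and to the strings $ue$ with $e\in E\cap[N]$. Strings of length $d$ have prize $g_0N^{-d}$, and all other prizes are zero.

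A gadget has at most $s^{2d}$ nodes. Take $M=s^{\lceil2d/\xi\rceil}$ gadgets and identify their empty strings to form one root. Then $M\le n\le M^{1+\xi}$. Hence $n$ is quasi-polynomial in $s$, and $\ln\ln n\le(1+\xi)\ln d$.

Let $S^*$ contain all element nodes and the set nodes of an optimal cover at each string. Then $a(S^*)=Mg_0$ and $b(S^*)\le M(d+1)$. Since $g_0/(d+1)\ge(1-5\xi)\ln d$, the instance is planted.

*Extraction.* Let $S$ be winning. One gadget has total prize $g_0\le n^\xi$, so $S$ contains the root. We claim that one of the families $\mathcal F_u=\{E:(u,E)\in S\}$, in some gadget, is good. Suppose not, and define

$$g_{j+1}=\max\{0,\ g_j-t_0,\ (1-\eta)g_j-1/m\}.$$

For a string $u$ of length $d-j$, consider the part of $S$ at or below $u$ in its gadget. We show by induction on $j$ that its prize minus its cost is at most $g_jN^{j-d}$. The case $j=0$ is clear.

By connectivity, $S$ meets the part at or below $ue$ only if $\mathcal F_u$ covers $e$. So if $\mathcal F_u$ is empty, the value is at most zero. If $|\mathcal F_u|>t_0m$, the value is at most $(g_{j-1}-t_0)N^{j-d}$. Otherwise $\mathcal F_u$ is nonempty and covers fewer than $(1-\eta)N$ elements, which gives the third term of the recursion. This completes the induction.

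While $g_j\ge t_0/\eta$, the sequence drops by at least $t_0$ per step. After at most $(1-2\xi)d+1$ steps it is therefore below $t_0/\eta\le d\ln d$. From then on $g_{j+1}\le(1-\eta)g_j$. After $\lceil\xi d\rceil$ further steps it is at most

$$d\ln d\cdot e^{-\xi\ln^2s}<1/m,$$

and one more step makes it zero. These are at most $d$ steps in total, so $g_d=0$. Hence $a(S)\le b(S)$, a contradiction. ∎

*Proof of Theorem V.1.* Take $\xi=\delta/20$ and a planted instance with $n$ nodes and total prize $Q=a(\mathbb V)$. We show that each proposed algorithm would return a winning set.

For parts 1 and 2, use counts $c=za$, where $1\le z\le n+2$ is chosen below. Let $P=(b(\mathbb V)+c(\mathbb V))^2$. Add two isolated nodes, each with count $P+b(\mathbb V)/2$ and baseline $P+c(\mathbb V)/2$, and put $k=n+2$. The total count now equals the total baseline.

By (2), every connected set has $F\le F_{\rm EBP}+1$. An added node has $F_{\rm EBP}\le(c_v-b_v)^2/b_v\le1$. A non-winning original set has either risk at most $z$, or count at most $zn^\xi$ and risk at most $n^3$. Hence every output other than a winning set satisfies

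$$F(\hat S)\le zQ\,\psi(z)+3zn^\xi\ln n.\tag{8}$$

On the other hand, $q(S^*)\ge z(1-7\xi)\lambda$ and $F(S^*)\ge zQ(\ln q(S^*)-1)$.

For part 1, take $z=1$. Then $\psi(z)=0$ and $F(S^*)\ge n^{1-\xi}$, so (8) gives a ratio greater than $k^{1-\delta}$.

For part 2, take a rational $z$ between $q/((1-7\xi)\lambda)$ and $q/((1-\delta)\lambda)$. Then $q(S^*)\ge q$, and $\psi(z)$ is bounded away from zero. By (8), the ratio is at least

$$(1-o(1))\frac{\ln q}{\psi(z)}>(1-\delta)R_{(1-\delta)\lambda}(q).$$

The remaining parts use the unpadded graph with $k=n$. For part 3, take $c=a-b$. The set $S^*$ has risk at least $(1-6\xi)\lambda$ and score at least $n^{1/2-\xi}/2$. Non-winning sets score at most $n^\xi$.

For part 4, the output has $a(\hat S)-b(\hat S)\ge n^{\delta-\xi}>n^\xi$, so it is winning.

For part 5, take $B_0=Q/((1-6\xi)\lambda)$, which makes $S^*$ feasible. The output has prize at least $Q/((1-\delta)\lambda)$, which exceeds both $B_0$ and $n^\xi$. ∎

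## VI. Related Work

**A. Connected subgraph detection.** 1) *Search methods* include branch and bound [8] and color coding [9], whose worst-case times are exponential. 2) *Heuristics* include reductions to prize-collecting Steiner tree [10]. 3) *Projection methods* [1], [2] bound the error of a continuous iterate, rather than the score of the returned set. Replacing a convex scan statistic by linear objectives, as in (1), is a known device; see [11].

**B. Node-weighted Steiner problems.** Moss and Rabani [12] gave a bicriteria logarithmic bound for the budgeted problem. Könemann, Sadeghian and Sanità [3] repaired the prize-collecting algorithm behind it, and Bateni, Hajiaghayi and Liaghat [4] removed the budget violation in the unrooted case. The bounds of [4] are still the ones used in recent work [13].

Graph-Round builds on the moat growing of Goemans and Williamson [14], and its test on a sum of ages resembles the one in [3]. Sampling with a probability proportional to a ratio of LP values comes from Garg, Konjevod and Ravi [15]. The potential is a pessimistic estimator in the sense of Raghavan [16]. Tree trimming appears in [17] and [4].

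The order $\log\log n$ of the budgeted lower bound is due to Kortsarz and Nutov [5], and recursive composition of covering gadgets is an established technique [18]. Section V adds the exact constant and the consequences for scan statistics.

## VII. Conclusion

In the worst case, the three scan statistics of [1] become approximable at relative risk $(1\pm o(1))\ln\ln k$. The results are asymptotic and concern optimization, not statistical power. The constants hidden in "large $k$" are very large, and we make no claim about practical performance. Two questions remain: the best constant factor in Theorem IV.1 when $k<n$, and whether the threshold can be reached in nearly linear time.
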